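# Bounded Estimation over Finite-State Erasure Channels: Exact Zero-Error Capacity of Regular Channels with Large Prime-Power Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study erasure channels whose noise is generated by a finite-state machine. Saberi, Farokhi and Nair bounded their zero-error capacity by $1-\tau-h_{ch}\le C_0\le 1-\tau$, where $\tau$ is the largest fraction of erasures on a cycle and $h_{ch}$ is the topological entropy of the machine. We prove that $C_0=1-\tau$ for every *regular* channel and every sufficiently large prime-power alphabet size $q$. Regular channels include all those in which a single cycle attains $\tau$. Under the same assumptions, a linear system with entropy $h_{lin}$ can be estimated with bounded error if and only if $h_{lin}+\tau<1$. Some condition on the channel is needed. For each integer $k\ge1$ we give a channel whose gap $1-\tau-C_0$ is positive for every $q$ and equals $q^{-k+o(1)}$ along prime powers.

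## I. Introduction

A remote estimator in a safety-critical system must keep its error bounded under every admissible pattern of packet losses. For memoryless channels, the feasibility of this task is governed by Shannon's zero-error capacity $C_0$ [2]–[4]. Saberi, Farokhi and Nair [1] extended this to finite-state channels. For erasure channels driven by a finite-state machine they proved [1, Thms. 3 and 4]

$$1-\tau-h_{ch}\le C_0\le C_{0f}=1-\tau, \tag{1}$$

where $C_{0f}$ is the zero-error feedback capacity. For a fixed machine that is not a single cycle, $h_{ch}$ is a positive multiple of $1/\ln q$. The two sides of (1) therefore meet only in the limit of infinite alphabets. Their companion work [5] concerns feedback and additive noise, and we know of no later result that closes the gap in (1).

More is known under window constraints. Streaming codes are optimal for several sliding-window models with a deadline [6], [7]. Maximum distance separable (MDS) block codes and maximum distance profile (MDP) convolutional codes [8], [9] achieve $1-\tau$ over large fields if the erased fraction is at most $\tau$ in every window of some fixed length. A finite-state machine, however, may exceed this fraction in windows of every length. It can produce a burst and then erase at its maximal rate for arbitrarily long.

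### A. Our contribution

We show that $C_0=1-\tau$ for every regular channel (Def. 2) and every prime power $q$ above an explicit threshold (Theorem 1). No window constraint is required. The main new step is to make part of each parity check vanish on a small, deliberately chosen space of words. While the channel erases at its maximal rate, the decoder can then resolve old unknowns in exchange for new ones, so that no symbol waits indefinitely.

Two converses describe the limits of this result. Among channels whose worst-case erasure patterns are periodic, regularity is necessary for attaining $1-\tau$ with bounded delay (Theorem 2). There are also channels with $C_0<1-\tau$ for every $q$, and we determine their gap along prime powers up to a factor of order $\ln q$ (Theorem 3).

The remaining tools are standard: potentials on weighted graphs [10], the generic choice of coefficients used for MDP and network codes [8], [11], the code–anticode bound [12], and the volume argument for data-rate theorems [13].

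### B. Paper organization

Section II defines the channels. Section III gives the estimation conditions and the capacity results behind them, and Section IV concludes. The longer proofs are in the appendices.

### C. Notation

The input alphabet $\mathcal X$ has size $q\ge2$. Logarithms and entropies are to base $q$ unless another base is shown. We write $[n]=\{1,\dots,n\}$. For $E\subseteq[N]$, $\mathbb F_q^E$ is the space of vectors in $\mathbb F_q^N$ supported in $E$. For a subspace $\mathcal K\subseteq\mathbb F_q^N$, we put $\mathcal K_E=\mathcal K\cap\mathbb F_q^E$.

## II. Finite-State Erasure Channels and Critical Cycles

### A. Channel model

**Definition 1** (Finite-state erasure channel [1]). Let $\mathscr G$ be a strongly connected directed graph with $m$ states. Each edge has label 0 or 1, and edges leaving the same state have different labels. The channel follows an arbitrary walk from an unknown initial state. It erases the $t$-th input if the $t$-th edge has label 1, and delivers it otherwise.

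The *erasure set* of a walk of length $n$ is the set $E\subseteq[n]$ of positions labelled 1. A code $\mathcal F\subseteq\mathcal X^n$ is *zero-error* if no two distinct codewords agree outside such a set. The capacity $C_0$ is the supremum of $\frac1n\log|\mathcal F|$ over these codes. A concatenation of zero-error codes is zero-error, because the initial state is arbitrary.

The entropy $h_{ch}$ is the logarithm of the Perron eigenvalue of $\mathscr G$. The *maximal ratio* $\tau$ is the largest fraction of erasures on a (simple) cycle. We assume $0<\tau<1$, since $C_0=1-\tau$ is immediate otherwise.

The *excess* of a walk $\varpi$ of length $n$ is

$$\operatorname{ex}(\varpi)=|E|-\tau n.$$

Closed walks decompose into cycles, so their excess is at most zero. Deleting closed subwalks shows that every walk has excess at most $m-1$.

### B. Regular channels

A cycle is *critical* if its fraction of erasures is $\tau$. A state or edge is critical if it lies on a critical cycle. A walk is critical if all its edges are. Consider the following condition.

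**R1:** For some $\ell\ge1$, every critical walk of length $\ell$ has exactly $r=\tau\ell$ erasures.

Under R1, comparing adjacent windows shows that every critical walk has $\ell$-periodic labels. If $s$ is a critical state, any critical walk entering $s$ can be followed by any critical walk leaving $s$. Hence all critical walks of length $\ell$ that enter or leave $s$ have the same erasure set, which we denote by $P_s\subseteq[\ell]$.

The *merged graph* is obtained by identifying critical states that have the same set $P_s$ and keeping all edges.

**R2:** The merged graph also has maximal ratio $\tau$.

**Definition 2** (Regular channel). A channel is *regular* if it satisfies R1 and R2.

**Proposition 1.** A channel is regular in each of the following cases.

(a) The critical cycles are pairwise state-disjoint, and no two generate the same periodic label sequence up to a shift. In particular, this holds if there is only one critical cycle.

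(b) For some $\ell$, no walk of length $\ell$ has more than $\tau\ell$ erasures.

*Proof:* See Appendix A. ∎

### C. Examples

All sliding-window erasure channels fall under (b). So does every channel that has a block code of rate exactly $1-\tau$. The bursty, guard-space and Gilbert–Elliott-like machines drawn in [1] each have one critical cycle.

For an example outside (b), take two states with edges $s\xrightarrow{1}s'\xrightarrow{0}s$, and add a path from $s'$ to $s$ labelled $1100000011$. The two cycles have ratios $1/2$ and $5/11$, so the channel is regular. Every prefix of $11\,(10)(10)\cdots$ is admissible and has more than half of its positions erased. Thus no block code over any alphabet has rate $1/2$, and the window hypothesis for MDP codes fails at every length. Theorem 1 below nevertheless gives $C_0=1/2$ for all large prime powers $q$.

## III. State Estimation over Finite-State Erasure Channels

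Consider the system

$$X(t+1)=AX(t)+V(t),\qquad Y(t)=CX(t)+W(t), \tag{2}$$

under assumptions A1–A5 of [1]. That is, $(C,A)$ is observable, the initial state and noises are bounded, these and the channel errors are mutually unrelated, zero noise is admissible, and $A$ has an eigenvalue outside the unit circle. Let $h_{lin}=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $A$.

The channel input at time $t$ depends on $Y(0),\dots,Y(t)$. The estimate $\hat X(t)$ depends on the channel outputs before time $t$. *Bounded estimation* means that, for any bounded noise ranges and all initial states in some ball, the error is bounded uniformly over time and over all realizations.

When $C_0>0$, bounded estimation is possible if $h_{lin}<C_0$ and impossible if $h_{lin}>C_0$ [1, Thm. 2]. Together with (1), this gives the sufficient condition $h_{lin}+h_{ch}+\tau<1$ of [1, Prop. 2]. We sharpen it as follows, with $q_0$ as in (3) below.

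**Proposition 2.** Let (2) satisfy A1–A5.

(i) For a regular channel and a prime power $q>q_0$, bounded estimation is possible if and only if
$$h_{lin}+\tau<1.$$

(ii) This inequality is necessary for every finite-state erasure channel and every $q$.

(iii) There is a ten-state channel for which it is not sufficient at any $q$.

*Proof:* See Appendix E. ∎

The proposition rests on the capacity results that follow.

### A. Zero-error capacity of regular channels

A *bounded-delay code of rate $1-\tau$* has a block length $N$ with $\tau N$ an integer, and a delay $D\ge1$. The messages are $u_1,u_2,\ldots\in\mathcal X^{(1-\tau)N}$. The $j$-th input block $x_j\in\mathcal X^N$ is a function of $u_1,\dots,u_j$. For every walk, the first $j+D$ output blocks must determine $u_1,\dots,u_j$.

**Theorem 1.** For a regular channel, put

$$N=(r+3)m^2\ell,\qquad q_0=m^4N\,2^{(m^2+1)N}. \tag{3}$$

For every prime power $q>q_0$, there is a bounded-delay code of rate $1-\tau$ with block length $N$ and delay $m^2$, and

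$$C_0=C_{0f}=1-\tau.$$

*Proof:* See Appendix B. ∎

*Remark 1.* Packets of $O(m^4\ell^2)$ bits suffice. If there is one critical cycle, we may take $\ell\le m$, so the packet length is polynomial in the number of states. We have not optimized (3).

**Theorem 2.** Suppose that a channel satisfies R1. If it has a bounded-delay code of rate $1-\tau$, linear or not, over some alphabet, then it is regular.

*Proof:* See Appendix C. ∎

Under R1, Theorems 1 and 2 thus characterize the channels on which the feedback rate can be attained, for some alphabet, with bounded delay and no feedback.

### B. Zero-error capacity bounds for general channels

The following bound is a routine use of Reed–Solomon codes. We record it for comparison.

**Proposition 3.** For every finite-state erasure channel and every prime power $q$,
$$C_0\ge1-\tau-\frac{m-1}{q}.$$

*Proof:* A walk of length $q$ has at most $\lfloor\tau q+m-1\rfloor$ erasures. If this number is less than $q$, use a Reed–Solomon code of length $q$ with that redundancy. Otherwise the bound is trivial. ∎

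For $k\ge1$, let $\mathscr G_k$ have the edges

$$s_1\xrightarrow{1}s_2\xrightarrow{1}s_3\xrightarrow{1}s_4\xrightarrow{1}s_5\xrightarrow{1}s_6\xrightarrow{0}s_7,$$

$$s_2\xrightarrow{0}s_1,\qquad s_4\xrightarrow{0}s_3,\qquad s_7\xrightarrow{1}s_6,$$

together with a *return path* of $2k+2$ edges labelled 0 from $s_7$ to $s_1$. It has $2k+8$ states. Three of its cycles have ratio $1/2$ and the fourth has ratio $5/(2k+8)$, so $\tau=1/2$.

**Theorem 3.** The channel $\mathscr G_k$ satisfies

$$\frac{1}{11\,q^k\log_2q}\ \le\ 1-\tau-C_0\ \le\ \frac{k+1}{2q^k}. \tag{4}$$

The left inequality holds for every $q\ge2$, and the right one for every prime power $q\ge3$.

*Proof:* See Appendix D. ∎

*Remark 2.* Feedback strictly increases the zero-error capacity of $\mathscr G_k$ at every alphabet size. The case $k=1$ shows that the order $1/q$ in Proposition 3 is optimal up to a logarithmic factor. For $k\ge2$, condition R1 holds with $\ell=2$, so R2 cannot be omitted from Theorem 1.

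Table I collects the bounds.

**Table I.** Bounds on the gap $1-\tau-C_0$.

| Channel | Alphabet size | Gap | Source |
|---|---|---|---|
| Any | any $q$ | $\le h_{ch}=O(1/\ln q)$ | [1] |
| Any | prime power | $\le(m-1)/q$ | Prop. 3 |
| Regular | prime power $q>q_0$ | $0$ | Thm. 1 |
| $\mathscr G_k$ | prime power, $q\to\infty$ | $q^{-k+o(1)}$ | Thm. 3 |

## IV. Conclusion

For regular erasure channels with large prime-power alphabets, the zero-error capacity and the threshold for bounded estimation both equal $1-\tau$, whatever the topological entropy of the channel. Without regularity, a gap can remain at every alphabet size.

We have not determined $C_0$ for small alphabets or for general alphabet sizes that are not prime powers, and we have not treated additive noise. It also remains open to characterize all channels that attain $1-\tau$ at a finite alphabet size, and to remove the logarithmic factor in (4).

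## Appendix A: Proof of Proposition 1 (sufficient conditions for regularity)

(a) A critical walk stays on one cycle, so R1 holds with $\ell$ a common multiple of the lengths of the critical cycles.

If $P_s=P_{s'}$ with $s\ne s'$, then $s$ and $s'$ lie on the same critical cycle. The length of the arc from $s$ to $s'$ is a period of the label sequence of that cycle, so the arc has excess zero. Inserting such arcs turns any closed walk of the merged graph into a closed walk of $\mathscr G$ with the same excess. This gives R2.

(b) Take a critical walk of length $\ell$. Return to its start by undoing its edges in reverse order, each along the rest of a critical cycle through that edge. The resulting closed walk has excess zero. In its periodic repetition, the windows of length $\ell$ have at most $\tau\ell$ erasures each and $\tau\ell$ on average. Each therefore has exactly $\tau\ell$, which proves R1.

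Let $\psi_0(s)$ be the largest excess of a walk of $\mathscr G$ ending at $s$, the empty walk included. Deleting the first $\ell$ edges of a walk cannot decrease its excess, so only lengths $j<\ell$ matter.

Let $s$ be critical, and append $\ell-j$ critical edges to a walk of length $j$ ending at $s$. The hypothesis shows that the original walk has at most $|P_s\cap\{\ell-j+1,\dots,\ell\}|$ erasures. A critical walk entering $s$ attains this number. Thus $\psi_0(s)$ depends only on $P_s$, and $\psi_0$ is well defined on the merged graph.

An edge $s\to s'$ with label $v$ satisfies $v-\tau\le\psi_0(s')-\psi_0(s)$. Summing around the cycles of the merged graph gives R2. ∎

## Appendix B: Proof of Theorem 1 ($C_0$ of regular channels)

Put $n=(r+3)m^2$, $N=n\ell$, $R=nr=\tau N$ and $D=m^2$. Note that $1\le r\le\ell-1$. We call a walk of length $\ell$ a *frame*, and a walk of length $N$ an *epoch*. For $P\subseteq[\ell]$, let

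$$\bar P=\{a+j\ell:\ a\in P,\ 0\le j<n\}\subseteq[N].$$

### A. A potential

Let $\psi(s)$ be the largest excess of a walk in the merged graph that ends at the class of $s$, the empty walk included. By R2, $0\le\psi(s)\le m-1$. Every walk $\varpi$ of $\mathscr G$ from $s$ to $s'$ satisfies $\psi(s')\ge\psi(s)+\operatorname{ex}(\varpi)$.

Put $\phi=\lfloor\psi\rfloor$. If the length of $\varpi$ is a multiple of $\ell$, its excess is an integer. Its *slack*

$$\sigma(\varpi)=\phi(s')-\phi(s)-\operatorname{ex}(\varpi) \tag{5}$$

is then a nonnegative integer. Slack is additive under concatenation. From now on, all walks are in $\mathscr G$.

Let $P^0,\dots,P^{p-1}$ be the distinct sets $P_s$, so that $p\le m$. Let $\nu_i$ be the common value of $\phi$ on the critical states with $P_s=P^i$.

**Lemma 1.** Suppose that $m$ consecutive walks each have length a positive multiple of $\ell$, and that none is critical. Then their total slack is at least 1.

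*Proof:* Two of the $m+1$ endpoints coincide. The closed walk between them contains a noncritical edge, so one of the cycles into which it decomposes has negative excess. The closed walk therefore has negative excess, and positive slack by (5). ∎

**Lemma 2.** If an epoch has erasure set $E$ and ends at $s'$, then for every $i$,
$$\nu_i-|\bar P^i\setminus E|\le\phi(s').$$

*Proof:* Put $g=|\bar P^i\setminus E|$. Since $\nu_i\le m-1$, we may assume $g\le m-1$. The epoch has excess at least $-g$, so its slack is at most $2m-2$.

Call one of its $n$ frames *bad* if it has positive slack or contains a position of $\bar P^i\setminus E$. At most $3m-3$ frames are bad. Since $n\ge3m^2$, there are $m$ consecutive frames none of which is bad. By Lemma 1, one of them is critical.

The erasure set of this frame contains $P^i$ and has $r$ elements, so it equals $P^i$. The frame thus ends at a state with $\phi=\nu_i$. The rest of the epoch has excess at least $-g$, and (5) gives $\phi(s')\ge\nu_i-g$. ∎

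### B. A subspace that follows the potential

**Lemma 3.** If $q>N$, there is a subspace $\mathcal K\subseteq\mathbb F_q^N$ of dimension at most $m^2$ with the following property. For every epoch with erasure set $E$ and final state $s'$,
$$\dim\mathcal K_E\le\phi(s'),$$
with equality if the epoch is critical.

*Proof:* Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. For polynomials $f_0,\dots,f_{p-1}$ with $\deg f_i<\nu_i$, where $f_i=0$ if $\nu_i=0$, define

$$c(t)=\sum_{i:\ t\in\bar P^i}\alpha_t^{\,im}f_i(\alpha_t),\qquad t\in[N].$$

Let $\mathcal K$ be the space of all such words.

Fix $a\in[\ell]$. On the $n$ positions $t\equiv a\pmod\ell$, the word $c$ consists of evaluations of $\sum_{i:\,a\in P^i}z^{im}f_i(z)$. This polynomial has degree less than $m^2$, and its summands involve disjoint sets of monomials. So if $f_i\ne0$ for some $i$ with $a\in P^i$, then $c$ has more than $n-m^2$ nonzero entries in these positions.

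It follows that $(f_i)\mapsto c$ is injective. Hence $\mathcal K=\bigoplus_i\mathcal K^i$, where $\mathcal K^i$ corresponds to $f_i$ and has dimension $\nu_i$.

If two of the $f_i$ are nonzero, at least $r+1$ residues $a$ are involved. The weight of $c$ then exceeds

$$(r+1)(n-m^2)=R+2m^2>R+m-1\ge|E|.$$

So every word of $\mathcal K_E$ has at most one nonzero component. Being closed under addition, $\mathcal K_E$ lies in a single $\mathcal K^i$.

A word of $\mathcal K^i$ is supported in $E$ exactly when $f_i(\alpha_t)=0$ for all $t\in\bar P^i\setminus E$. By Lemma 2,

$$\dim\mathcal K_E=\max\{0,\ \nu_i-|\bar P^i\setminus E|\}\le\phi(s').$$

If the epoch is critical, then $E=\bar P^j$ for some $j$ with $\nu_j=\phi(s')$. In that case $\mathcal K^j\subseteq\mathcal K_E$, and equality holds. ∎

### C. Decoding rounds

Fix an $N\times N$ matrix $M$ with kernel $\mathcal K$. We use the parity checks

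$$G_jMx_j+H_jx_{j-1}=0,\qquad j\ge1,\quad x_0=0. \tag{6}$$

The matrices $G_j,H_j\in\mathbb F_q^{R\times N}$ depend only on $j\bmod D$ and will be chosen below.

Consider an infinite walk. Let $E_j$ be the erasure set of its $j$-th epoch, and let $s(j)$ be the state after $j$ epochs. Put $E_0=\emptyset$ and $\kappa_j=\dim\mathcal K_{E_j}$. For a starting index $i\ge0$, define the *backlog*

$$b_i=\kappa_i,\qquad b_j=b_{j-1}+|E_j|-R\quad(j>i).$$

Let $i'$ be the first $j>i$ with $b_j\le\kappa_j$.

**Lemma 4.** We have $i'\le i+D$. Moreover, for $i\le j<i'$,
$$\kappa_j\le b_j\le\min\{m-1,\ |E_j|\}.$$

*Proof:* Let $\Sigma_j$ be the total slack of epochs $i+1,\dots,j$. Since $\kappa_i\le\phi(s(i))$, equation (5) gives

$$b_j\le\phi(s(j))-\Sigma_j\le m-1.$$

If epoch $j>i$ is critical, then $b_j\le\phi(s(j))=\kappa_j$ by Lemma 3. If none of the epochs $i+1,\dots,i+m^2$ is critical, Lemma 1 gives $\Sigma_{i+D}\ge m$, so $b_{i+D}<0$. In either case $i'\le i+D$.

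The inequality $\kappa_j\le b_j$ follows from the definition of $i'$. Finally, $b_i=\kappa_i\le|E_i|$, and for $j>i$ we have $b_j\le|E_j|$ because $b_{j-1}\le m-1\le R$. ∎

Define

$$\mathcal U=\mathcal K_{E_i}\times\prod_{i<j<i'}\mathbb F_q^{E_j}\times\big(\mathbb F_q^{E_{i'}}/\mathcal K_{E_{i'}}\big),$$

and define the *round map* on $\mathcal U$ by

$$T(e_i,\dots,e_{i'})=\big(G_jMe_j+H_je_{j-1}\big)_{i<j\le i'}.$$

It is well defined because $e_{i'}$ enters only through $Me_{i'}$.

**Lemma 5.** For each walk and each $i$, some choice of the matrices $G_j,H_j$ makes $T$ injective.

*Proof:* The indices $i+1,\dots,i'$ are distinct modulo $D$, so their matrices can be chosen independently.

By Lemma 4, for $i\le j<i'$ there is a subspace $\mathcal W_j$ of dimension $b_j$ with $\mathcal K_{E_j}\subseteq\mathcal W_j\subseteq\mathbb F_q^{E_j}$. In particular $\mathcal W_i=\mathcal K_{E_i}$. Put $\mathcal W_{i'}=\mathcal K_{E_{i'}}$. For $i<j\le i'$ we have $\dim\mathcal W_j\ge b_j$, and so

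$$b_{j-1}+\big(|E_j|-\dim\mathcal W_j\big)=R+b_j-\dim\mathcal W_j\le R. \tag{7}$$

Choose $H_j$ to be injective on $\mathcal W_{j-1}$, with image in the first $b_{j-1}$ coordinates of $\mathbb F_q^R$. Choose $G_j$ with image in the remaining coordinates, such that the kernel of $G_jM$ on $\mathbb F_q^{E_j}$ is exactly $\mathcal W_j$. This is possible by (7), since $\mathcal W_j$ contains the kernel of $M$ on $\mathbb F_q^{E_j}$.

Suppose $T(e_i,\dots,e_{i'})=0$. The two terms of each check occupy different coordinates, so both vanish. The equations $G_jMe_j=0$ give $e_j\in\mathcal W_j$ for $i<j\le i'$, and $e_i\in\mathcal W_i$ by definition. The equations $H_je_{j-1}=0$ then give $e_i=\dots=e_{i'-1}=0$. Finally, $e_{i'}\in\mathcal K_{E_{i'}}$ is zero in the quotient. ∎

### D. One code for all walks

Regard the entries of the $D$ pairs $(G_j,H_j)$ as indeterminates. A round map is determined by $i\bmod D$ and $E_i,\dots,E_{i+D}$, so there are at most $D\,2^{(D+1)N}$ round maps. In fixed bases, each has entries that are linear in the indeterminates. By Lemma 5, each has a minor of order $\dim\mathcal U\le DR$ that is a nonzero polynomial.

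Also, $\operatorname{rank}M\ge N-m^2\ge R$. So each $G_jM$ has a minor of order $R$ that is a nonzero polynomial.

The product of all these minors is a nonzero polynomial of degree at most

$$D^2R\,2^{(D+1)N}+DR\le q_0<q.$$

It therefore has a nonvanishing point over $\mathbb F_q$. Fix the matrices accordingly. Now every round map is injective, and every $G_jM$ has rank $R$.

Given $x_{j-1}$, equation (6) has exactly $q^{N-R}$ solutions $x_j$. The encoder uses $u_j$ to select one of them, which gives rate $1-\tau$.

Suppose two input sequences produce the same first $J+D$ output blocks. Their difference $(e_j)$ satisfies (6), and $e_j\in\mathbb F_q^{E_j}$ for $j\le J+D$. If $i\le J$ and $e_i\in\mathcal K_{E_i}$, then $i'\le J+D$, and injectivity of the round map gives

$$e_i=\dots=e_{i'-1}=0,\qquad e_{i'}\in\mathcal K_{E_{i'}}.$$

A new round can thus start at $i'$. Beginning with $e_0=0$ and iterating, we obtain $e_1=\dots=e_J=0$. So the first $J$ messages agree, and the code has delay $D$.

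Sending $J$ arbitrary messages followed by $D$ fixed ones gives a zero-error block code of rate $(1-\tau)J/(J+D)$. The field does not depend on $J$. Letting $J\to\infty$ gives $C_0\ge1-\tau$, and (1) completes the proof. ∎

## Appendix C: Proof of Theorem 2 (necessity of regularity for bounded delay)

Let the code have block length $N$ and delay $D$, and take independent uniform messages $U_1,U_2,\dots$. For $j\ge D$ and a binary word $w$ of length $DN$, let $O_j^w$ be the symbols of blocks $j-D+1,\dots,j$ that $w$ leaves unerased. Define the conditional entropy

$$g_j(w)=\mathsf H\big(U_1,\dots,U_j\mid U_1,\dots,U_{j-D},\,O_j^w\big)\in[0,DN].$$

Fix a walk whose labels in these blocks are $w$, and let $O_{\le j}$ be its first $j$ output blocks. Then $O_{\le j}$ determines $U_1,\dots,U_{j-D}$, and these messages determine $O_{\le j-D}$. Hence

$$g_j(w)=\mathsf H(U_1,\dots,U_j\mid O_{\le j})=j(1-\tau)N-\mathsf H(O_{\le j}). \tag{8}$$

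Now take any walk of length $(D+1)N$. Let $w$ and $w'$ be its first and last $DN$ labels, and let $E$ be the erasure set of its last block. By strong connectivity it can be extended backwards so that it occupies blocks $j-D+1,\dots,j+1$. The last output block has entropy at most $N-|E|$, so (8) gives

$$g_{j+1}(w')-g_j(w)\ge|E|-\tau N. \tag{9}$$

Call an infinite binary sequence *locally admissible* if each of its windows of length $(D+1)N$ labels a walk. Summing (9) shows that the prefixes of such a sequence have excess bounded above.

Suppose R2 fails. A closed walk of positive excess in the merged graph is a cyclic list of walks $\varpi_1,\dots,\varpi_h$ of $\mathscr G$. At each junction, one walk ends and the next begins at critical states with the same set $P$.

At each junction, insert $(D+1)N$ copies of the length-$\ell$ word with erasure set $P$. This does not change the excess. The labels of each $\varpi_i$, together with the two adjacent insertions, are the labels of a walk of $\mathscr G$. Repeating the whole list therefore gives a locally admissible sequence with unbounded excess, which is a contradiction. ∎

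## Appendix D: Proof of Theorem 3 ($C_0$ bounds for $\mathscr G_k$)

For all $i,j,h\ge0$, the word

$$(10)^i\,11\,(10)^j\,11\,(10)^{h+1}\,0^{2k+2} \tag{10}$$

labels a closed walk at $s_1$.

### A. The upper bound on $C_0$

Identify $\mathcal X$ with $\mathbb Z_q$. Put $n=4q^k$ and $L=2n+2k+4\le11q^k$. Let $\mathcal B\subseteq\mathbb Z_q^L$ consist of the words that are arbitrary at positions $1,3,\dots,2n+1$, have at most one nonzero entry among positions $2,4,\dots,2n$, and vanish elsewhere. Then

$$|\mathcal B|=q^{n+1}\big(1+n(q-1)\big)\ge2q^{n+k+2}=2q^{L/2}.$$

Two words of $\mathcal B$ differ only at the listed odd positions and at no more than two of the listed even positions. Some word (10) of length $L$ erases all these positions. By concatenation, the difference of any two words of $\mathcal B^J$ is supported in the erasure set of a walk.

If $\mathcal F$ is a zero-error code of length $JL$, the translates $x+\mathcal B^J$ with $x\in\mathcal F$ are therefore disjoint. This gives $|\mathcal F|\le(q^{L/2}/2)^J$. Any zero-error code can be concatenated with itself $L$ times without changing its rate. Hence

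$$C_0\le\frac12-\frac{\log2}{L}\le\frac12-\frac1{11q^k\log_2q}.$$

### B. The lower bound on $C_0$

Let $q\ge3$ be a prime power, and now put $d=k+1$ and $n=q^k$. Let $\alpha$ be a primitive element of $\mathbb F_{q^d}$. Let $f$ and $g$ be the minimal polynomials of $\alpha$ and $\alpha^{-1}$ over $\mathbb F_q$. Both have degree $d$. They are distinct, because $q^i+1<q^d-1$ for $0\le i<d$.

We have $\alpha^j\in\mathbb F_q$ only when $j$ is a multiple of $(q^d-1)/(q-1)>n$. So every nonzero multiple of $f$ or of $g$ with degree less than $n$ has at least three nonzero coefficients.

The code consists of the pairs $(x,y)$ of polynomials of degree less than $n$ that satisfy $fx=gy$. The coefficients of $x$ are sent in order at the odd positions, and those of $y$ at the even positions. The solutions are $(gu,fu)$ with $\deg u<n-d$, so the rate is

$$\frac{n-d}{2n}=\frac12-\frac{k+1}{2q^k}.$$

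Every nonzero codeword has at least three nonzero entries at positions of each parity.

Suppose a nonzero codeword is supported in the erasure set of a walk. Divide the erasures into groups separated by traversals of the return path. The state $s_7$ is entered only by an edge labelled 0, so successive groups are separated by at least $2k+3=2d+1$ unerased positions.

Each coefficient equation of $fx=gy$ involves at most $2d+2$ consecutive positions, and hence meets at most one group. The restriction of the codeword to each group is therefore a codeword, and one of these restrictions is nonzero.

Within a group, the walk alternates between states of odd and even index. Erasures leave states of even index only along $s_2\to s_3$ and $s_4\to s_5$, each at most once. So the group has at most two positions of one parity, which is a contradiction. The code is linear, so it is zero-error. ∎

## Appendix E: Proof of Proposition 2 (bounded estimation)

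Sufficiency in (i) follows from Theorem 1 and [1, Thm. 2].

For (iii), take $\mathscr G_1$. Its runs of erasures have bounded length, so repetition gives $C_0>0$. Theorem 3 gives $C_0<1/2$. By [1, Thm. 2], bounded estimation is impossible for a scalar system with $C_0<h_{lin}<1/2$.

It remains to prove (ii), which also gives necessity in (i). We adapt the volume argument of [13]. Suppose $h_{lin}\ge1-\tau$, and let the channel repeat a critical cycle of length $L$. At most $K=q^{(1-\tau)L}$ output words are possible in each period.

Take $X(0)=0$ and $W=0$. Let $V(t)$ range freely over a ball when $t\equiv-1\pmod L$, and let it vanish otherwise.

Let $\Pi$ be the spectral projection onto the invariant subspace of $A$ for the eigenvalues with $|\lambda|\ge1$. Denote the dimension of this subspace by $d\ge1$, and the restriction of $A$ to it by $A_u$. Then $Z_j=\Pi X(jL)$ satisfies

$$Z_{j+1}=A_u^LZ_j+\Pi V(jL+L-1),\qquad|\det A_u^L|=q^{Lh_{lin}}\ge K.$$

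The outputs in the first $j+1$ periods do not depend on $V(jL+L-1)$.

For each possible output history $y$ over $j$ periods, let $S_y$ be the closure of the set of values of $Z_j$ consistent with $y$. These sets are compact. Put $v_j=\max_y\operatorname{vol}(S_y)^{1/d}$.

According to the outputs in the next period, $S_y$ is covered by at most $K$ nonempty compact sets. One of them, say $S'$, has volume at least $\operatorname{vol}(S_y)/K$. The set belonging to the corresponding longer history contains $A_u^LS'+B$, where $B$ is the projected noise ball. The Brunn–Minkowski inequality gives

$$v_{j+1}\ge v_j+\operatorname{vol}(B)^{1/d}.$$

Thus $v_j\to\infty$, and the sets $S_y$ have unbounded diameter. Since $y$ determines $\hat X(jL)$, the estimation error is unbounded. ∎
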